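\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\def\A{{\bf A}} \def\E{{\bf E}} \def\F{{\bf F}} \def\G{{\bf G}} \def\H{{\bf H}}
\def\I{{\bf I}} \def\P{{\bf P}} \def\X{{\bf X}} \def\0{{\bf 0}}
\def\c{{\bf c}} \def\d{{\bf d}} \def\e{{\bf e}} \def\g{{\bf g}} \def\p{{\bf p}}
\def\q{{\bf q}} \def\s{{\bf s}} \def\u{{\bf u}} \def\v{{\bf v}} \def\w{{\bf w}}
\def\x{{\bf x}} \def\y{{\bf y}} \def\z{{\bf z}}
\def\R{\mathbb{R}} \def\T{{\rm T}} \def\U{{\cal U}}

\begin{document}

\title{An accelerated arc-search BFGS algorithm with Newton-type complexity
for unconstrained nonlinear optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang's convergence theorem for the arc-search BFGS algorithm gives
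$\liminf\|\nabla f(\x^k)\|=0$ on nonconvex problems, with no rate, and it
obtains superlinear convergence by assuming that the errors are summable. We
modify the algorithm and prove stronger conclusions without that assumption.
If the Hessian is Lipschitz continuous, the new algorithm finds a point with
gradient norm at most $\epsilon$ in $\tilde O(n^{1/3}\epsilon^{-3/2}+n)$
iterations. Each iteration takes $O(1)$ function and gradient evaluations and
$O(n^2)$ operations. This is the exponent of cubic regularized Newton methods,
and it improves on the bound $O(n^{1/4}\epsilon^{-13/8})$ known for
quasi-Newton methods. In the leading term, $n$ can be replaced by the ratio of
the Lipschitz constants of the Hessian in the nuclear and spectral norms.
Moreover, the whole gradient sequence tends to zero, bounded iterates converge
under the Kurdyka--\L ojasiewicz property, and the convergence is
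Q-superlinear as soon as one cluster point has a positive definite Hessian.
\end{abstract}

{\bf keywords:} BFGS algorithm, arc-search, worst-case complexity, global
convergence, superlinear convergence, nonconvex optimization.

\section{Introduction}

The BFGS method is well understood on convex functions. Its classical theory
\cite{bn89} is now complemented by explicit global rates, with \cite{jjm24}
and without \cite{djyz26} strong convexity. On nonconvex functions it can fail
\cite{dai02}, and a common remedy is to mix the gradient difference with the
step before updating the matrix \cite{curtis16,lf01,yang24}. Yang
\cite{yang26} combined this robust update with a search along an arc. His main
result \cite[Theorem 3.4]{yang26} states that $\liminf\|\nabla f(\x^k)\|=0$
and that the iterates converge superlinearly to a local minimizer $\bar\x$. It
assumes that $\sum_k\|\x^k-\bar\x\|<\infty$, that the steps decay at a
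prescribed rate, and that two parameters of the algorithm enclose the spectrum
of the Hessian near $\bar\x$. Convergence of the iterates is thus a
hypothesis, and the work needed to reach $\|\nabla f\|\le\epsilon$ is not
bounded.

Such bounds are known for other methods when the Hessian is Lipschitz
continuous. Accelerated gradient methods need $O(\epsilon^{-7/4})$ gradients
\cite{ll23,mt24}, and cubic regularization needs $O(\epsilon^{-3/2})$ gradients
and Hessians \cite{np06}. The best exponent we know for a quasi-Newton method
is in the bound $O(n^{1/4}\epsilon^{-13/8})$ of Jiang, Mokhtari and Patitucci
\cite{jmp25}, whose matrices come from online learning; see also
\cite{marumo25}. Methods that repeatedly rebuild the Hessian from $n$ finite
differences reach $O(n^{1/2}\epsilon^{-3/2})$ gradients \cite{dg23} and, with
acceleration, $\tilde O(n^{1/3}\epsilon^{-3/2}+n)$ gradients \cite{absz25}.

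This paper shows that a robust BFGS method can attain the exponent $3/2$ and
keep its superlinear convergence. Let $\Delta=f(\x^0)-\inf f$, and let $L_2$
and $L_*$ be Lipschitz constants of the Hessian in the spectral and nuclear
norms, with $L_2\le L_*\le nL_2$. With suitable values of its two parameters,
the proposed algorithm needs
\begin{equation}
\tilde O\big(L_*^{1/3}L_2^{1/6}\Delta\,\epsilon^{-3/2}+n\big)
\label{intro}
\end{equation}
evaluations. Any other values give the same order in $\epsilon$. Even for
$L_*=nL_2$, the bound (\ref{intro}) is smaller than that of \cite{jmp25} by a
power of $\epsilon$ throughout the range $n\le\epsilon^{-1/2}$, which is where
the latter improves on $\epsilon^{-7/4}$. In that worst case (\ref{intro})
matches \cite{absz25} up to logarithms. In general its leading term is smaller
by the factor $(L_*/(nL_2))^{1/3}$, because secant updates pay only for the
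part of the Hessian that changes. We also replace $\liminf$ by $\lim$ and
remove the three hypotheses of \cite{yang26} listed above. These results
concern a modified algorithm. Remark~\ref{lower} shows that the original one
cannot do better than $\epsilon^{-2}$.

Several ingredients are borrowed. The shifted secant vector goes back to Li
and Fukushima \cite{lf01}. Turning a failed convexity test into a direction of
negative curvature is the idea of Carmon et al.\ \cite{cdhs17}. Our outer loop
is an implicit form of restarted momentum with averaging \cite{ll23,mt24}, and
the balance that gives the cube root appears in \cite{absz25}. Order
preservation by quasi-Newton updates is used in \cite{rn21}, and our local
analysis uses the potential of Byrd and Nocedal \cite{bn89}. The main new step
is an amortized bound on the number of BFGS iterations for a Hessian that is
indefinite and changes along the path (Lemmas~\ref{contraction},
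\ref{corrections} and \ref{count}). The matrix is never reset.

Vectors and matrices are written in bold, and their superscripts are indices.
The Hessian of $f$ is $\H(\x)$. The symbol $\|\cdot\|$ is the Euclidean or
spectral norm, $\|\cdot\|_*$ is the sum of the singular values, and $\succeq$
is the semidefinite order. The notation $\tilde O$ hides logarithmic factors.

Section~\ref{method} describes the algorithm, and Section~\ref{analysis} proves
the main theorem. Section~\ref{implementation} treats the linear algebra and
the choice of parameters. Section~\ref{conclusions} concludes.

\section{The accelerated arc-search BFGS Method}\label{method}

We consider the problem
\begin{equation}
\min_{\x\in\R^n} f(\x),
\end{equation}
where $f$ is twice continuously differentiable and may be nonconvex. The input
consists of a point $\x^0$ with $\nabla f(\x^0)\ne\0$, a number $M_0>0$ and an
integer $1\le K\le n$. Let ${\cal M}$ be the set of points within distance
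$R=3\sqrt{\|\nabla f(\x^0)\|/M_0}$ of the level set
${\cal L}=\{\x:f(\x)\le f(\x^0)\}$.

\medskip
{\bf Assumptions:}
\begin{itemize}
\item[1.] $\Delta=f(\x^0)-\inf f$ is finite.
\item[2.] There are positive numbers $L_1,L_2,L_*$ such that, for all
$\x,\y\in{\cal M}$, we have $\|\H(\x)\|\le L_1$ and
\[
\|\H(\x)-\H(\y)\|\le L_2\|\x-\y\|,\qquad
\|\H(\x)-\H(\y)\|_*\le L_*\|\x-\y\|.
\]
\end{itemize}
The last inequality adds no restriction, since we can always take
$L_2\le L_*\le nL_2$. Both assumptions hold for every $C^3$ function with
${\cal L}$ bounded. In contrast to \cite{yang26}, the Lipschitz condition on
the Hessian is imposed on all of ${\cal M}$, as is usual in complexity
analysis. The algorithm does not need to know any of these constants.

\begin{remark}\label{lower}
The algorithm of \cite{yang26} takes the steps
$\sin(\alpha)\d-(1-\cos(\alpha))\dot\d$ with $\d=-\E^{-1}\nabla f$, and its
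implementation ensures $\|\dot\d\|\le10\|\d\|$. For $n=1$, its update keeps
$\E\ge m$ for a fixed $m\in(0,1)$. Let $f(x)=-\sin(2\epsilon x)$ with
$\epsilon\le1/2$, and let $x^0=0$. Then $\Delta=1$, and $L_1=L_2=1$ are
admissible. Every step has length at most $42\epsilon/m$, while
$|f'(x)|>\epsilon$ for $|x|<\pi/(6\epsilon)$. So at least $m/(100\epsilon^2)$
iterations are needed, however the angles are chosen.
\end{remark}

The damping must therefore decrease with the gradient. Our algorithm works in
\emph{cycles}. A cycle has a base point $\w$, a tolerance $\eta$ and a
smoothness estimate $M$, which determine
\begin{equation}
\rho=\frac1K\sqrt{\frac{\eta}{M}},\qquad
\delta=24K^3M\rho,\qquad
\beta=10^{-5}\delta,\qquad
D=\frac{\delta\rho^2}{8}.
\label{param}
\end{equation}
These definitions give
\begin{equation}
\delta=24K^2\sqrt{M\eta},\qquad \delta\rho=24K\eta,\qquad
D=3K\rho\eta=3\eta^{3/2}/\sqrt M.
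\label{param2}
\end{equation}
A point $\x$ is \emph{successful} if $f(\x)\le f(\w)-D$.

A cycle treats up to $K$ \emph{subproblems} of the form
$h(\x)=f(\x)+\frac\delta2\|\x-\c\|^2$, with centers $\c$ obtained by
extrapolation. For a step $\s$, put
\[
\z=\nabla h(\x+\s)-\nabla h(\x)=\y+\delta\s,\qquad
\y=\nabla f(\x+\s)-\nabla f(\x).
\]
Up to the factor $1+\delta$, this is the vector $\gamma\s+(1-\gamma)\y$ of
\cite{yang24,yang26} with $\gamma=\delta/(1+\delta)$. For $\z^\T\s>0$, we use
the update
\begin{equation}
\U(\E,\s,\z)=\E-\frac{\E\s\s^\T\E}{\s^\T\E\s}+\frac{\z\z^\T}{\z^\T\s}
+\beta\frac{\s\s^\T}{\s^\T\s}.
\label{update}
\end{equation}
This is the BFGS formula plus a small term that keeps the eigenvalues at least
$\beta$. A step is accepted if
\begin{equation}
\z^\T\s\ge\frac\delta2\|\s\|^2,\qquad
\z^\T\E^{-1}\z\le\frac32\z^\T\s,\qquad
h(\x+\s)\le h(\x)-\frac18\s^\T\E\s.
\label{tests}
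\end{equation}
The first two tests correspond to the two curvature tests of \cite{yang26},
with the second one measured in the metric of $\E$.

Along $\s$, the direction $\d=-\E^{-1}\nabla h$ changes by $-\q$, where
$\q=\E^{-1}\z$. Thus $\s$ and $\q$ span a secant approximation of the plane of
$\d$ and $\dot\d$, in which the arc of \cite{yang26} lies. When a step is
rejected, we search a circle around $\x$ in this plane. Four points of the
circle suffice.

\begin{algorithm}\label{cycle} {\bf One cycle}

\noindent Given $\w,\eta,M,\E$, set $\x=\p^0=\p^{-1}=\w$. For
$j=0,\dots,K-1$, perform Steps 1--3.
\begin{enumerate}
\item Define $h$ with the center $\c=2\p^j-\p^{j-1}$. If
$h(\x)>f(\w)+\delta\rho^2$, return \emph{abort}.
\item While $\|\nabla h(\x)\|>\eta$, perform the following \emph{iteration}.
Here $k=0,1,\dots$ counts the iterations of all cycles together.
\begin{enumerate}
\item Compute $\d=-\E^{-1}\nabla h(\x)$, $\s=\min\{1,\rho/\|\d\|\}\d$, the
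vector $\z$, and $\q=\E^{-1}\z$.
\item (Regular step.) If (\ref{tests}) holds, set $\E\leftarrow\U(\E,\s,\z)$
and $\x\leftarrow\x+\s$, and end the iteration as follows. If $\x$ is
successful, return \emph{success} with $\x$. Otherwise, if
$\|\nabla f(\x)\|\le2\eta$ and $f(\x)\le f(\w)$, return \emph{shortcut} with
$\x$. Otherwise go back to the test of Step 2.
\item (Arc search.) If (\ref{tests}) fails, evaluate $f$ at
$\x\pm3\rho\v/\|\v\|$ for the nonzero $\v\in\{\s,\s-\q\}$. If one of these
points is successful, return \emph{success} with it.
\item (Correction.) If $\q=\0$, return \emph{abort}. Otherwise set
$\s'=\rho(k+1)^{-2}\q/\|\q\|$ and $\z'=\nabla h(\x+\s')-\nabla h(\x)$. If
$\z'^\T\s'\ge\frac54\s'^\T\E\s'$, set $\E\leftarrow\U(\E,\s',\z')$ and keep
$\x$. If not, return \emph{abort}.
\end{enumerate}
\item Set $\p^{j+1}=\x$.
\end{enumerate}
After the loop, evaluate $f$ and $\nabla f$ at
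$\bar\p=\frac1K\sum_{j=1}^K\p^j$. Return \emph{success} with $\bar\p$ if it is
successful, and return \emph{complete} otherwise.
\end{algorithm}

\begin{algorithm}\label{main} {\bf Accelerated arc-search BFGS}

\noindent Set $\w=\x^0$, $M=M_0$, $\eta=\|\nabla f(\w)\|/4$ and
$\E=(1+\delta)\I$. While $\nabla f(\w)\ne\0$:
\begin{enumerate}
\item Set $\eta\leftarrow\min\{\eta,\|\nabla f(\w)\|/4\}$.
\item Run Algorithm~\ref{cycle} and keep its final matrix $\E$.
\item Act on the outcome:
\begin{itemize}
\item \emph{success}: replace $\w$ by the returned point or by
$\w-\rho\nabla f(\w)/\|\nabla f(\w)\|$, whichever has the smaller value of $f$;
\item \emph{shortcut}: replace $\w$ by the returned point;
\item \emph{complete}: set $\eta\leftarrow\eta/2$;
\item \emph{abort}: set $\eta\leftarrow\eta/2$ and $M\leftarrow2M$.
\end{itemize}
\end{enumerate}
\end{algorithm}

We write $\x^k$ and $\E^k$ for the point and the matrix at the start of
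iteration $k$, and $\w^i$ for the base point of cycle $i$. The quantities
$f(\w),\eta,\rho,\delta,\beta$ never increase. If a cycle is not a success,
the next cycle has at most half its tolerance.

\begin{remark}\label{cost}
An iteration uses at most two gradients and five function values. A cycle uses
at most two more of each. It contains at least one iteration, because
$\|\nabla f(\w)\|\ge4\eta$. Hence the number of evaluations is at most a
constant times the number of iterations.
\end{remark}

\section{Convergence Analysis}\label{analysis}

Assumptions 1 and 2 are in force throughout this section. The letter $C$
denotes positive constants that depend only on an upper bound for
\[
\kappa=\max\Big\{\frac{L_2}{M_0},\ \frac{L_*}{K^3M_0}\Big\}.
\]
We start with two algebraic properties of the update. The matrix $\G$ in the
first one may be indefinite.

\begin{lemma}\label{order}
Let $\E\succeq\beta\I$, $\z^\T\s>0$ and $\E_+=\U(\E,\s,\z)$. Then
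$\E_+\succeq\beta\I$. Suppose also that $\G$ is symmetric, $\G\s=\z$,
$\X\succeq\E$ and $\X\succeq\G$. Then $\X_+=\U(\X,\s,\z)$ satisfies
$\X_+\succeq\E_+$, $\X_+\succeq\G$ and
\begin{equation}
\frac{\det\X_+}{\det\E_+}\le\frac{\det\X}{\det\E}\,
\min\Big\{1,\frac{\s^\T\E\s}{\z^\T\s}\Big\}.
\label{detratio}
\end{equation}
\end{lemma}
\begin{proof}
For a symmetric $\A$ with $\s^\T\A\s>0$, put
$\A/\s=\A-\A\s\s^\T\A/\s^\T\A\s$. Since
\[
\v^\T(\A/\s)\v=\min_{t\in\R}(\v-t\s)^\T\A(\v-t\s),
\]
the map $\A\mapsto\A/\s$ preserves the semidefinite order. Hence
$\E/\s\succeq\beta(\I-\s\s^\T/\s^\T\s)$, $\X/\s\succeq\E/\s$ and
$\X/\s\succeq\G-\z\z^\T/\z^\T\s$. This proves the three matrix inequalities.

Let $\hat\X\succeq\hat\E\succ\0$ be the updates without the last term of
(\ref{update}). The BFGS determinant formula
$\det\hat\E=\det\E\cdot\z^\T\s/\s^\T\E\s$, applied also to $\X$, gives
\[
\frac{\det\hat\X}{\det\hat\E}
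=\frac{\det\X}{\det\E}\cdot\frac{\s^\T\E\s}{\s^\T\X\s},
\]
and $\s^\T\X\s\ge\max\{\s^\T\E\s,\z^\T\s\}$. The last term of (\ref{update})
multiplies this ratio by
$(\|\s\|^2+\beta\s^\T\hat\X^{-1}\s)/(\|\s\|^2+\beta\s^\T\hat\E^{-1}\s)\le1$.
\end{proof}

Because $\beta$ never increases, $\E\succeq\beta\I$ holds throughout the run.
The next lemma says that a full regular step shrinks a product of the gradient
norm and a determinant.

\begin{lemma}\label{contraction}
Consider a regular step with $\s=\d$. Let $\g=\nabla h(\x)$, $\g_+=\g+\z$,
$\E_+=\U(\E,\s,\z)$ and $\mu=10^{-3}\delta$. Then
\[
(\g_+^\T\E_+^{-1}\g_+)\det(\E_+ +\mu\I)^2
\le0.9\,(\g^\T\E^{-1}\g)\det(\E+\mu\I)^2 .
\]
\end{lemma}
\begin{proof}
Put $r^2=\g^\T\E^{-1}\g=\s^\T\E\s$ and
\[
a=\frac{\z^\T\s}{r^2},\qquad
\chi=\frac{\z^\T\E^{-1}\z}{\z^\T\s},\qquad
\nu=\frac{\mu\|\s\|^2}{\z^\T\s}.
\]
The Cauchy--Schwarz inequality and (\ref{tests}) give $0<a\le\chi\le3/2$ and
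$\nu\le0.002$. With $\hat\E\preceq\E_+$ as above, the inverse BFGS formula is
\begin{equation}
\hat\E^{-1}=\Big(\I-\frac{\s\z^\T}{\z^\T\s}\Big)\E^{-1}
\Big(\I-\frac{\z\s^\T}{\z^\T\s}\Big)+\frac{\s\s^\T}{\z^\T\s}.
\label{inverse}
\end{equation}
Since $\g=-\E\s$, we have $(\I-\z\s^\T/\z^\T\s)\g_+=\g+\z/a$ and
$\s^\T\g_+=(a-1)r^2$. Therefore
\begin{equation}
\g_+^\T\E_+^{-1}\g_+\le\g_+^\T\hat\E^{-1}\g_+
=\frac{\chi-a+(1-a)^2}{a}\,r^2\le\frac{0.64}{a^2}\,r^2 .
\label{res}
\end{equation}
The last step holds because $a(\frac32-a+(1-a)^2)=b^3-\frac b2+\frac12$ with
$b=a-1\in(-1,\frac12]$, and the maximum of this cubic on that interval is
$\frac12+\frac1{3\sqrt6}<0.64$.

Let $\F=(\E+\mu\I)^{-1}$. The determinant formula for a rank-two change gives
\[
\frac{\det(\hat\E+\mu\I)}{\det(\E+\mu\I)}
=\Big(1-\frac{\s^\T\E\F\E\s}{r^2}\Big)\Big(1+\frac{\z^\T\F\z}{\z^\T\s}\Big)
+\frac{(\s^\T\E\F\z)^2}{r^2\,\z^\T\s}.
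\]
We have $\E-\E\F\E\preceq\mu\I$ and $\F\preceq\E^{-1}$, so the first term is at
most $a\nu(1+\chi)$. Also $\E\F=\I-\mu\F$ and $\F\preceq\I/\mu$, so
\[
|\s^\T\E\F\z|\le\z^\T\s+\mu\sqrt{\s^\T\F\s}\sqrt{\z^\T\F\z}
\le(1+\sqrt{\nu\chi})\,\z^\T\s .
\]
The ratio is thus at most $a[\nu(1+\chi)+(1+\sqrt{\nu\chi})^2]\le1.118a$. The
last term of (\ref{update}) contributes a factor of at most
$1+\beta/\mu=1.01$. Hence $\det(\E_+ +\mu\I)\le1.13a\det(\E+\mu\I)$. The claim
follows from (\ref{res}) and $0.64\cdot1.13^2<0.9$.
\end{proof}

Next we locate the points of a cycle.

\begin{lemma}\label{location}
Suppose that subproblem $j$ passes the test in Step 1 of
Algorithm~\ref{cycle}. Whenever the test of Step 2 is made,
$f(\x)\le f(\w)+\delta\rho^2$ and $\|\x-\p^j\|\le3\rho$. The regular steps of
the subproblem satisfy $\sum\|\s\|^2\le28\rho^2$. All points evaluated in a
cycle, and the next base point, lie in the ball of radius $6K\rho\le R$ around
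$\w$, and this ball is contained in ${\cal M}$.
\end{lemma}
\begin{proof}
Regular steps decrease $h$, and a point tested in Step 2 is not successful.
Hence
\begin{equation}
f(\w)-\tfrac18\delta\rho^2<f(\x)\le h(\x)\le f(\w)+\delta\rho^2 .
\label{sandwich}
\end{equation}
This gives $\|\x-\c\|\le\frac32\rho$. It applies to $\p^j$ as well, so
$\|\x-\p^j\|\le3\rho$, and $\|\x-\w\|\le3K\rho$ by induction on $j$. Every
other evaluated point is within $3\rho$ of such a point or is an average of
such points. Moreover, $6K\rho=6\sqrt{\eta/M}\le R$ and $\w\in{\cal L}$.

The second test in (\ref{tests}) and the Cauchy--Schwarz inequality imply
\begin{equation}
\z^\T\s\le\tfrac32\s^\T\E\s .
\label{abound}
\end{equation}
So a regular step decreases $h$ by at least $\delta\|\s\|^2/24$. By
(\ref{sandwich}), the regular steps other than the last one have
$\sum\|\s\|^2\le27\rho^2$. The last one has length at most $\rho$.
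\end{proof}

Within this ball we may use the standard Taylor and trapezoidal estimates
\begin{align}
\|\nabla f(\x+\s)-\nabla f(\x)-\H(\x)\s\|&\le\tfrac12L_2\|\s\|^2,\label{T1}\\
|f(\x+\s)-f(\x)-\nabla f(\x)^\T\s-\tfrac12\s^\T\H(\x)\s|
&\le\tfrac16L_2\|\s\|^3,\label{T2}\\
|f(\x+\s)-f(\x)-\tfrac12(\nabla f(\x)+\nabla f(\x+\s))^\T\s|
&\le\tfrac1{12}L_2\|\s\|^3.\label{T3}
\end{align}
The last one also holds for $h$. Furthermore,
\begin{equation}
\z=\G\s,\qquad \G=\delta\I+\int_0^1\H(\x+t\s)\,dt .
\label{average}
\end{equation}
The matrix $\G$ differs from each of $\H(\x)+\delta\I$ and $\H(\x+\s)+\delta\I$
by at most $L_2\|\s\|/2$ in the spectral norm and $L_*\|\s\|/2$ in the nuclear
norm.

Put $\u^j=\p^j-\p^{j-1}$, so that $\u^0=\0$. For every $j\ge1$ for which $\p^j$
is defined, the stopping test of Step 2 and Lemma~\ref{location} give
\begin{equation}
\nabla f(\p^j)=\e^j-\delta(\u^j-\u^{j-1}),\qquad
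\|\e^j\|\le\eta,\qquad \|\u^j\|\le3\rho .
\label{momentum}
\end{equation}

\begin{lemma}\label{mean}
A complete cycle has $\|\nabla f(\bar\p)\|\le(73+5L_2/M)\eta\le C\eta$.
\end{lemma}
\begin{proof}
By (\ref{momentum}), the mean of $\nabla f(\p^1),\dots,\nabla f(\p^K)$ has norm
at most $\eta+3\delta\rho/K=73\eta$. Apply (\ref{T1}) at $\bar\p$ with
$\s=\p^j-\bar\p$ and average over $j$. The linear terms cancel, so this mean
differs from $\nabla f(\bar\p)$ by at most
$\frac12L_2(3K\rho)^2\le5L_2\eta/M$.
\end{proof}

\begin{lemma}\label{abort}
A cycle with $M\ge10^6L_2$ does not abort. Consequently there are at most $C$
aborts, and $M_0\le M\le CM_0$ throughout the run.
\end{lemma}
\begin{proof}
For such an $M$, (\ref{param}) gives
\begin{equation}
KL_2\rho\le\beta/240 .
\label{small}
\end{equation}

Consider Step 1. Its test holds for $j=0$, so let $j\ge1$. The first
subproblem has center $\w$ and decreases $h$, whence
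$f(\p^1)\le f(\w)-\frac\delta2\|\u^1\|^2$. For $2\le l\le j$, (\ref{T3}) and
(\ref{momentum}) give
\begin{align*}
f(\p^l)-f(\p^{l-1})
&\le-\tfrac\delta2(\u^l-\u^{l-2})^\T\u^l+3\eta\rho+\tfrac94L_2\rho^3\\
&\le-\tfrac\delta4\big(\|\u^l\|^2-\|\u^{l-2}\|^2\big)+\frac{\delta\rho^2}{4K},
\end{align*}
where we used $3\eta\rho=\delta\rho^2/(8K)$ and (\ref{small}). Summing,
\[
f(\p^j)+\tfrac\delta4\|\u^j\|^2\le f(\w)+\tfrac14\delta\rho^2 .
\]
Since $\p^j$ is not successful, $\frac\delta4\|\u^j\|^2\le\frac38\delta\rho^2$.
Hence
$h(\p^j)=f(\p^j)+\frac\delta2\|\u^j\|^2\le f(\w)+\frac58\delta\rho^2$, and the
test holds.

Now suppose that Step 2(d) is reached. Let $\v$ be one of the directions of
Step 2(c), normalized to length one. Neither of the points $\x\pm3\rho\v$ is
successful. Averaging (\ref{T2}) over the two signs and using
Lemma~\ref{location}, we get
\[
-\tfrac98\delta\rho^2<\tfrac92\rho^2\,\v^\T\H(\x)\v+\tfrac92L_2\rho^3 .
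\]
For the matrix $\G$ of (\ref{average}), this implies
\begin{equation}
\v^\T\G\v\ge\tfrac34\delta-\tfrac32L_2\rho\ge\tfrac12\delta .
\label{positive}
\end{equation}
Taking $\v$ along $\s$ shows that the first test in (\ref{tests}) holds. If the
second test held too, then (\ref{T3}), (\ref{abound}) and
$\nabla h(\x)^\T\s\le-\s^\T\E\s$ would give
\[
h(\x+\s)-h(\x)\le\Big(-1+\frac34+\frac{L_2\rho}{12\beta}\Big)\s^\T\E\s
\le-\frac18\s^\T\E\s,
\]
and the step would have been regular. So the second test fails, which means
$\q^\T\E\q>\frac32\z^\T\s>0$. In particular $\q\ne\0$. By (\ref{positive})
along $\s-\q$, or trivially if $\s=\q$,
\[
0\le(\s-\q)^\T\G(\s-\q)=\z^\T\s-2\q^\T\E\q+\q^\T\G\q .
\]
Thus $\q^\T\G\q\ge\frac43\q^\T\E\q$. The matrix (\ref{average}) for the step
$\s'$ is within $L_2\rho\le\beta/240$ of $\G$, and $\E\succeq\beta\I$.
Therefore
$\z'^\T\s'\ge(\frac43-\frac1{240})\s'^\T\E\s'\ge\frac54\s'^\T\E\s'$, and the
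correction is accepted.
\end{proof}

A correction shows that $\E$ underestimates the curvature in some direction. To
count these events, we follow a matrix that dominates both $\E$ and the shifted
Hessian. This matrix is used only in the proof.

\begin{lemma}\label{corrections}
If the first $N$ iterations belong to the first $I$ cycles, then the number
$N_c$ of accepted corrections among them satisfies
\[
N_c\le C\big(n\log(1+L_1)+KI+\sqrt{KIN}\big).
\]
\end{lemma}
\begin{proof}
We maintain a matrix $\X$ with $\X\succeq\E$ and $\X\succeq\H(\x)+\delta\I$ at
the current point $\x$, and we put $\Phi=\log(\det\X/\det\E)\ge0$. Initially
$\X=(1+L_1)\E^0$ and $\Phi=n\log(1+L_1)$.

Suppose that $\X\succeq\G_1$ and that $\G_2$ is another symmetric matrix. Let
$\P$ be the positive part of $\G_2-\G_1$. Then $\X+\P\succeq\G_2$. Since
$\X\succeq\beta\I$, replacing $\X$ by $\X+\P$ increases $\Phi$ by at most
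${\rm tr}(\X^{-1}\P)\le\|\G_2-\G_1\|_*/\beta$. We call this \emph{passing} to
$\G_2$.

When the algorithm updates $\E$ with a pair $(\s,\z)$, of either kind, we pass
to the matrix (\ref{average}) of that pair. We then update $\X$ with the same
pair, and pass to $\H(\x)+\delta\I$ at the resulting current point. By
Lemma~\ref{order}, both properties of $\X$ are preserved. The two passages add
at most $L_*\|\s\|/\beta$ to $\Phi$. By (\ref{detratio}), the update itself
does not increase $\Phi$, and in a correction it decreases $\Phi$ by at least
$\log(5/4)$.

At the end of a cycle we pass to the shifted Hessian at the next base point,
still with the old $\delta$ and $\beta$. By Lemma~\ref{location}, this adds at
most $12K\rho L_*/\beta$. A subsequent decrease of $\delta$ preserves both
properties.

By (\ref{param}), $L_*\rho/\beta\le C$. So the ends of cycles add at most $CKI$
in total, and the passages in corrections add at most
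$C\sum_k(k+1)^{-2}\le C$. There are at most $KI$ subproblems. By
Lemma~\ref{location} and the Cauchy--Schwarz inequality, the regular steps
satisfy $\sum\|\s\|/\rho\le\sqrt{28KIN}$. The claim follows from $\Phi\ge0$.
\end{proof}

The remaining data of the problem enter only through the logarithm of
\[
Q=2+n+L_1+\Delta+\|\nabla f(\x^0)\|+M_0+1/M_0 .
\]

\begin{lemma}\label{count}
If $\eta\ge\eta_*>0$ in the first $I$ cycles, then these cycles contain at most
\[
C(KI+n)\log^2\big(QI(1+1/\eta_*)\big)
\]
iterations. In particular, every cycle is finite.
\end{lemma}
\begin{proof}
Suppose that the first $N\ge1$ iterations belong to these cycles. Put
$\Lambda_0=\log(QI(1+1/\eta_*))\ge1$ and $\Lambda=\Lambda_0+\log N$. The
numbers $\eta,\delta,\beta,R$ and their reciprocals are at most $e^{C\Lambda}$.

Every pair used in an update satisfies $\z^\T\s\ge\beta\|\s\|^2$ and
$\|\z\|\le(L_1+\delta)\|\s\|$. Hence $\E^{k+1}$ is bounded above by $\E^k$ plus
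a positive semidefinite matrix of rank at most two and norm at most
$e^{C\Lambda}$. Thus all eigenvalues of $\E^k$, $k<N$, lie in
$[e^{-C\Lambda},e^{C\Lambda}]$.

A step of length $R$ from $\w$ along $-\nabla f(\w)$ cannot decrease $f$ by more
than $\Delta$, so $\|\nabla f(\w)\|\le\Delta/R+L_1R/2$. Let
$\g^k=\nabla h(\x^k)$, for the function $h$ used in iteration $k$. From
$\|\x^k-\w\|\le R$ and $\|\x^k-\c\|\le\frac32\rho$ we obtain
$\eta_*\le\|\g^k\|\le e^{C\Lambda}$.

With $\delta_k$ the value of $\delta$ in iteration $k$, define
\[
\Theta_k=\log\big((\g^k)^\T(\E^k)^{-1}\g^k\big)
+2\log\det(\E^k+10^{-3}\delta_k\I).
\]
The preceding bounds give $|\Theta_k|\le Cn\Lambda$. Because of the rank-two
bound and $\delta_{k+1}\le\delta_k$, they also give
$\Theta_{k+1}-\Theta_k\le C\Lambda$ for $k<N-1$.

Call an iteration \emph{plain} if it is a regular step with $\s=\d$ and is not
the last iteration of its subproblem. For a plain iteration,
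Lemma~\ref{contraction} gives $\Theta_{k+1}-\Theta_k\le\log0.9$. Any other
iteration is an accepted correction, a regular step of length $\rho$, or the
last one of its subproblem. By Lemma~\ref{location}, there are at most
$N_c+29KI$ of these. Summing the increments of $\Theta_k$ and using
Lemma~\ref{corrections}, we find
\[
N\le C\Lambda(n+KI+N_c)\le C\Lambda\big(n\Lambda+KI+\sqrt{KIN}\big).
\]
Hence $N\le C\Lambda^2(KI+n)$. Since $\Lambda\le4\Lambda_0N^{1/4}$, this gives
$\sqrt N\le C\Lambda_0^2(KI+n)$, and so $\log N\le C\Lambda_0$. Thus
$\Lambda\le C\Lambda_0$, which proves the bound.
\end{proof}

Recall that $f$ has the Kurdyka--\L ojasiewicz (KL) property at $\bar\x$ if
\begin{equation}
\varphi'(f(\x)-f(\bar\x))\,\|\nabla f(\x)\|\ge1
\label{KL}
\end{equation}
for all $\x$ near $\bar\x$ with $f(\bar\x)<f(\x)<f(\bar\x)+\tau$. Here
$\tau>0$, and $\varphi$ is a continuous concave function on $[0,\tau)$ with
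$\varphi(0)=0$ and a continuous positive derivative on $(0,\tau)$. Real
analytic functions and semialgebraic functions have this property. We use its
uniform version \cite[Lemma 6]{bst14}: if $f$ is constant on a compact set
$\Omega$ and has the KL property at each point of $\Omega$, then (\ref{KL})
holds with a single $\tau$ and $\varphi$ on a neighborhood of $\Omega$.

We can now prove the main result.

\begin{theorem}\label{thm}
Let Assumptions 1 and 2 hold, and run Algorithm~\ref{main} with any $M_0>0$
and $1\le K\le n$.
\begin{itemize}
\item[(a)] Let $\epsilon>0$ and $T=\log(Q+1/\epsilon)$. The algorithm computes
a gradient of $f$ of norm at most $\epsilon$ within
\begin{equation}
C\big(K\sqrt{M_0}\,\Delta\,\epsilon^{-3/2}+KT+n\big)T^2
\label{bound}
\end{equation}
iterations, function evaluations and gradient evaluations. For $M_0=L_2$ and
$K=\lceil(L_*/L_2)^{1/3}\rceil$, the constant $C$ is absolute and
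\[
K\sqrt{M_0}\le2L_*^{1/3}L_2^{1/6}\le2n^{1/3}L_2^{1/2}.
\]
\end{itemize}
Unless the algorithm stops at a stationary point, the following also hold.
\begin{itemize}
\item[(b)] $\lim_{k\to\infty}\nabla f(\x^k)=\0$.
\item[(c)] If $\{\x^k\}$ is bounded and $f$ has the KL property at its cluster
points, then $\sum_i\|\w^{i+1}-\w^i\|<\infty$ and $\{\x^k\}$ converges to a
stationary point.
\item[(d)] If $\{\x^k\}$ has a cluster point $\bar\x$ with
$\H(\bar\x)\succ\0$, then $\bar\x$ is a local minimizer and $\x^k\to\bar\x$.
For all large $k$, the iteration is
$\x^{k+1}=\x^k-(\E^k)^{-1}\nabla f(\x^k)$ and uses one function value and one
gradient. Moreover,
\[
\lim_{k\to\infty}\frac{\|\x^{k+1}-\bar\x\|}{\|\x^k-\bar\x\|}=0 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) We may assume $\|\nabla f(\x^0)\|>\epsilon$. Consider the cycles that start
before a gradient of norm at most $\epsilon$ has been computed. The initial
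tolerance, and every value set by a decrease in Step 1 of
Algorithm~\ref{main}, exceeds $\epsilon/4$. By Lemma~\ref{mean}, a value set
after a complete cycle is at least $\epsilon/C$. By Lemma~\ref{abort}, aborts
halve $\eta$ at most $C$ times. Hence $\eta\ge\epsilon/C$ in all these cycles.

By (\ref{param2}) and Lemma~\ref{abort},$D\ge\epsilon^{3/2}/(C\sqrt{M_0})$. So at most
$C\sqrt{M_0}\,\Delta\,\epsilon^{-3/2}$ of the cycles are successes. Every other
cycle at least halves the tolerance, so there are at most $CT$ of those. The
total number $I$ therefore satisfies
\[
I\le C(\sqrt{M_0}\,\Delta\,\epsilon^{-3/2}+T),\qquad \log I\le CT .
\]
Lemma~\ref{count} and Remark~\ref{cost} give (\ref{bound}). For the stated
choice of parameters, $\kappa\le1$.

\medskip
In the rest of the proof the run is infinite. It has infinitely many cycles by
Lemma~\ref{count}. If $\eta$ were bounded away from zero, the count in (a)
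would allow only finitely many. Hence $\eta_i\to0$ and $\rho_i\to0$, where $i$
indexes the cycles. Late cycles do not abort and share the same $M$. By
Lemma~\ref{location}, $\{\x^k\}$ and $\{\w^i\}$ have the same cluster points.
Let $f_\infty=\lim_if(\w^i)$.

\medskip
(b) If cycle $i$ is a shortcut or is complete, then Lemmas~\ref{location} and
\ref{mean} give
\begin{equation}
\|\nabla f(\w^i)\|\le C\eta_i+6L_1K\rho_i .
\label{smallg}
\end{equation}
Infinitely many cycles are of these two kinds, or else Step 1 of
Algorithm~\ref{main} sets $\eta_i=\|\nabla f(\w^i)\|/4$ infinitely often. In
either case $\liminf\|\nabla f(\w^i)\|=0$.

We finish as in the standard analysis of trust-region methods. Fix $\omega>0$.
By (\ref{smallg}), a late cycle with $\|\nabla f(\w^i)\|\ge\omega$ is a
success. The comparison made in Step 3 of Algorithm~\ref{main} then yields
\[
f(\w^i)-f(\w^{i+1})\ge\omega\rho_i-\tfrac12L_1\rho_i^2
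\ge\frac{\omega}{12KL_1}\|\nabla f(\w^{i+1})-\nabla f(\w^i)\| .
\]
Each late passage of the gradient norm from at least $2\omega$ to below
$\omega$ therefore decreases $f$ by at least $\omega^2/(12KL_1)$. There can be
only finitely many such passages, so $\nabla f(\w^i)\to\0$.
Lemma~\ref{location} extends this to $\{\x^k\}$.

\medskip
(c) The set $\Omega$ of cluster points is compact, and $f=f_\infty$ on it. Let
$\varphi$ be given by the uniform KL property. Since
$\|\w^{i+1}-\w^i\|\le6K\rho_i$, it suffices to prove $\sum_i\rho_i<\infty$.

The values of $\rho_i$ in the cycles that are not successes decrease
geometrically. These cycles, together with the first three successes after each
complete cycle, thus contribute a finite sum.

Consider any other late success $i$, and look at the last decrease of $\eta$
before it. If that decrease occurred in Step 1 of Algorithm~\ref{main}, let
$\v$ be the base point at that moment. If it followed a complete cycle, let
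$\v$ be the point $\bar\p$ of that cycle. In both cases
\[
\|\nabla f(\v)\|\le C\eta_i,\qquad f(\v)\ge f(\w^i)>f_\infty .
\]
In the second case, $f(\v)\ge f(\w^i)$ holds because $\bar\p$ was not
successful for the threshold $2^{3/2}D_i$, and three successes have since
decreased $f(\w)$ by at least $3D_i$.

As $i\to\infty$, the point $\v$ approaches $\Omega$, so (\ref{KL}) applies to
it. With $\Delta_i=f(\w^i)-f_\infty$, concavity gives
\[
\varphi(\Delta_i)-\varphi(\Delta_{i+1})\ge\varphi'(\Delta_i)D_i
\ge\varphi'(f(\v)-f_\infty)D_i\ge\frac{D_i}{C\eta_i}=\frac{3K\rho_i}{C}.
\]
The left-hand sides have a finite sum. The limit is stationary by (b).

\medskip
(d) In this part, the constants in $O(\cdot)$ may depend on the run. By (b),
$\nabla f(\bar\x)=\0$. Choose $\lambda,r>0$ such that $\H(\x)\succeq\lambda\I$
for $\|\x-\bar\x\|\le2r$. If $i$ is large and $\|\w^i-\bar\x\|\le r$, then
$\|\w^{i+1}-\bar\x\|\le2r$, and therefore
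\[
\tfrac\lambda2\|\w^{i+1}-\bar\x\|^2\le f(\w^{i+1})-f(\bar\x).
\]
The right-hand side tends to zero. By induction $\w^i\to\bar\x$, and so
$\x^k\to\bar\x$.

We claim that a late cycle returns during its first subproblem. Otherwise that
subproblem ends, after a regular step, at a point $\p^1$ with
$\|\nabla h(\p^1)\|\le\eta$ and $f(\w)-D<f(\p^1)\le f(\w)$. Strong convexity of
$h$ gives
\[
\tfrac\lambda2\|\p^1-\w\|^2\le h(\w)-h(\p^1)+\eta\|\p^1-\w\|
\le D+\eta\|\p^1-\w\| .
\]
By (\ref{param2}), $\|\p^1-\w\|=O(\eta^{3/4})$. Hence
$\|\nabla f(\p^1)\|\le\eta+O(\eta^{5/4})\le2\eta$, and a shortcut would have
been returned. This proves the claim.

Every late cycle is thus a success or a shortcut. Since $\eta_i\to0$, we have
$\eta_i=\|\nabla f(\w^i)\|/4$ infinitely often. In such a late cycle,
$f(\w^i)-f_\infty=O(\eta_i^2)<D_i$, so the cycle is a shortcut, and the next
cycle again has $\eta=\|\nabla f(\w)\|/4$. From some point on, therefore, all
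cycles are shortcuts with
\[
\eta_i=\|\nabla f(\w^i)\|/4,\qquad \eta_{i+1}\le\eta_i/2 .
\]

In particular $i=O(\log(1/\eta_i))$, and by Lemma~\ref{count} cycle $i$ has
$O(\log^3(1/\eta_i))$ iterations. Each of them performs an update. Let
$(\s^k,\z^k)$ be the pair used, of either kind, and let $\A=\H(\bar\x)$. Put
$\varepsilon_k=\sqrt{\eta_i}$ for the iterations $k$ of cycle $i$. By
Lemma~\ref{location}, (\ref{param2}) and (\ref{average}),
\begin{equation}
\|\z^k-\A\s^k\|=O(\varepsilon_k)\|\s^k\|,\qquad
\beta=O(\varepsilon_k),\qquad \sum_k\varepsilon_k<\infty .
\label{summable}
\end{equation}

We now follow Byrd and Nocedal \cite{bn89}. Put
$\tilde\E=\A^{-1/2}\E^k\A^{-1/2}$, $\tilde\s=\A^{1/2}\s^k$ and
\[
\psi_k={\rm tr}\,\tilde\E-\log\det\tilde\E\ge n,\qquad
a_k=\frac{\tilde\s^\T\tilde\E\tilde\s}{\|\tilde\s\|^2},\qquad
b_k=\frac{\|\tilde\E\tilde\s\|^2}{\tilde\s^\T\tilde\E\tilde\s}\ge a_k .
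\]
The last term of (\ref{update}) adds $O(\varepsilon_k)$ to the trace and does
not decrease the determinant. The BFGS trace and determinant formulas and
(\ref{summable}) therefore give
\[
\psi_{k+1}\le\psi_k-(b_k-a_k)-(a_k-1-\log a_k)+O(\varepsilon_k).
\]
Both bracketed terms are nonnegative. So $\psi_k$ is bounded, which bounds
$\E^k$ and $(\E^k)^{-1}$, and $a_k,b_k\to1$. Since
$\|(\tilde\E-\I)\tilde\s\|^2=(a_kb_k-2a_k+1)\|\tilde\s\|^2$, we obtain
\begin{equation}
\|(\E^k-\A)\s^k\|=o(\|\s^k\|).
\label{DM}
\end{equation}

It follows that $(\z^k)^\T\s^k/(\s^k)^\T\E^k\s^k\to1$. Corrections have a ratio
of at least $5/4$, so there are finitely many. The first iteration $k$ of a
late cycle is thus a regular step from $\x^k=\w^i$. Its direction
$\d=-(\E^k)^{-1}\nabla f(\x^k)$ has length $O(\eta_i)<\rho_i$, so $\s^k=\d$. By
(\ref{DM}),
\[
\nabla f(\x^k+\s^k)=(\A-\E^k)\s^k+o(\|\s^k\|)=o(\|\nabla f(\x^k)\|).
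\]
The shortcut is therefore taken at once, and every late cycle consists of this
single step. Finally, $\|\nabla f(\x)\|$ and $\|\x-\bar\x\|$ are comparable
near $\bar\x$, which gives the Q-superlinear rate.
\end{proof}

\section{Implementation details}\label{implementation}

\subsection{Updating the inverse matrix}

Only $\E^{-1}$ has to be stored. One computes $\hat\E^{-1}$ from
(\ref{inverse}) and then applies the Sherman--Morrison formula
\[
\U(\E,\s,\z)^{-1}=\hat\E^{-1}
-\frac{\beta\,\hat\E^{-1}\s\s^\T\hat\E^{-1}}{\|\s\|^2+\beta\,\s^\T\hat\E^{-1}\s}.
\]
The quadratic forms in the tests follow from $\d^\T\E\d=-\nabla h(\x)^\T\d$ and
$\q^\T\E\q=\z^\T\q$. An iteration thus costs $O(n^2)$ operations, and a cycle
adds $O(Kn)$. No factorization or eigenvalue computation is needed.

\subsection{Selection of $K$ and $M_0$}

Without further information, take $K=\lceil n^{1/3}\rceil$. Then
$\kappa=L_2/M_0$, and (\ref{bound}) is $\tilde O(n^{1/3}\epsilon^{-3/2}+n)$ for
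every fixed $M_0$.

A smaller $K$ is better when the variation of the Hessian has small nuclear
norm. For example, let $f$ satisfy Assumptions 1 and 2 and have the form
\[
f(\x)=\frac12\x^\T\A\x+\frac1J\sum_{j=1}^J\phi_j\big((\v^j)^\T\x\big),
\qquad\|\v^j\|\le1,\quad|\phi_j'''|\le1 .
\]
Then $L_2=L_*=1$ are admissible, whatever $\A$, $J$ and $n$ are. The choice
$K=M_0=1$ gives $\tilde O(\Delta\epsilon^{-3/2}+n)$ evaluations, with no power
of $n$ in the first term.

\section{Conclusions}\label{conclusions}

A robust BFGS method can reach an $\epsilon$-stationary point of a nonconvex
function in $\tilde O(L_*^{1/3}L_2^{1/6}\Delta\epsilon^{-3/2}+n)$ evaluations,
with $O(n^2)$ work per iteration. The same run has gradients tending to zero,
converges if it is bounded and $f$ has the KL property, and is Q-superlinear at
a nondegenerate minimizer. The summability that \cite{yang26} assumes is a
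consequence of Theorem~\ref{thm}(d).

We do not claim that every limit is a minimizer, or that the logarithmic
factors are necessary. The constants were chosen to keep the proofs short. We
have not tested the algorithm numerically, so its practical efficiency remains
to be determined.

\end{document}
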